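\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
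\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Exact Minimax Constant for Bandit Convex Optimization\\ with Two-Point Feedback, on Every Domain and in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every compact convex domain and every norm, we determine the minimax
regret of bandit convex optimization with two-point feedback, against an
adaptive adversary with Lipschitz losses, up to a factor $1+o(1)$ as the horizon
$T$ grows. It is $\kappa\sqrt T$, where $\kappa$ is the value of a convex
program over regularizers, and mirror descent attains it. On the Euclidean unit
ball $\sqrt{d-1}\le\kappa\le\sqrt d$. On the simplex with the $1$-norm
$\kappa=\Theta(\sqrt d)$, which closes the logarithmic gap left by
\cite{DJWW,Shamir,ACPT}. The lower bound rests on a convexity property of
gradient estimation, which lets the adversary control what the learner finds
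out, whichever directions are queried.
\end{abstract}

\section{Introduction}

Bandit convex optimization with two-point feedback \cite{ADX} is a game of $T$
rounds on a compact convex set $\Wcal\subset\reals^d$. In round $t$, an
adversary who has seen the earlier rounds secretly selects a convex
$f_t:\reals^d\to\reals$. The learner predicts $\bw_t\in\Wcal$ and then evaluates
$f_t$ at two points.\footnote{We allow queries within Euclidean distance $1$ of
$\Wcal$. Our algorithms only need an arbitrarily small neighborhood, as in
\cite{Shamir}.} The losses are Lipschitz in some norm, or equivalently, their
subgradients lie in a known origin-symmetric convex body $\Gcal$. We study the
minimax regret
\[
\Rcal_T=\inf_{\text{learner}}\ \sup_{\text{adversary},\ \bw^*\in\Wcal}
\E\left[\sum_{t=1}^T f_t(\bw_t)-\sum_{t=1}^T f_t(\bw^*)\right].
\]
As in \cite{Shamir}, the comparator $\bw^*$ is fixed outside the expectation.
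For i.i.d.\ losses, a regret bound divided by $T$ also bounds the optimization
error of the average prediction. Our upper bounds therefore apply to zero-order
stochastic optimization as well.

Following \cite{ADX,DJWW}, Shamir \cite{Shamir} proved that losses which are
$G_2$-Lipschitz in the Euclidean norm admit
\begin{equation}\label{eq:shamir}
\Rcal_T\le c\,p_*G_2R\sqrt{dT}.
\end{equation}
Here $c$ is an unspecified constant, $\Wcal$ carries a regularizer with values in
$[0,R^2]$ which is $1$-strongly convex in a norm $\norm{\cdot}$, and
$p_*^4\ge\E\norm{\bu}_*^4$ for $\bu$ uniform on the Euclidean unit sphere. On the
Euclidean ball this has the order of the lower bound of Duchi et al.\
\cite{DJWW}. On the simplex with the $1$-norm it gives $O(\sqrt{dT}\log d)$.
Akhavan et al.\ \cite{ACPT} reduced this to $O(\sqrt{dT\log d})$, while the lower
bound of \cite{DJWW} for the $1$-norm is $\Omega(\sqrt{dT/\log d})$. The matching
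bounds in these works concern particular norm balls and leave the constant open.

We obtain the following.
\begin{itemize}
\item For all $\Wcal$ and $\Gcal$, the limit of $\Rcal_T/\sqrt T$ exists and is
given by a formula which does not involve the repeated game. Mirror descent
attains it to any prescribed accuracy, and affine losses are the hardest.
\item For Euclidean Lipschitz losses, the limit is within a factor $\pi$ of $G_2$
times the Gaussian width of $\Wcal$. The factor tends to $1$ as the ratio of
width to diameter grows. We also give a bound with this leading constant which
implies \eqref{eq:shamir} at every horizon.
\item On the simplex with the $1$-norm, the limit is $\Theta(\sqrt d)$.
\end{itemize}
Our lower bounds are asymptotic in $T$ and use the adaptivity of the adversary.
We do not claim them for i.i.d.\ losses.

The usual analysis balances the range of a regularizer against the largest
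variance of a gradient estimator. We compare the two pointwise. Our regularizer
is $-\sqrt{T-t}\,\psi$, roughly, for a positive concave $\psi$, and we ask that
at each $\bw$ some unbiased estimator $\tg$ satisfy
\[
\E\inner{\tg,(-\nabla^2\psi(\bw))^{-1}\tg}\le\psi(\bw).
\]
To see what this gives, take $\Wcal=\Gcal=[-1,1]$, where two values reveal the
whole derivative. Equality then reads $\psi\psi''=-1$, and the solution vanishing
at $\pm1$ has maximum $\sqrt{2/\pi}$. This is Cover's constant \cite{Cover}, and
the equation appears in Mertens and Zamir's work on repeated games with
incomplete information \cite{MZ}. In that literature
\cite{MZ,Kyle,DeMeyer}, an informed player profits by releasing a secret slowly,
so that the opponent's belief follows a diffusion. Our adversary does the same
with $\bw^*$. The new difficulty is that for $d>1$ the learner chooses which
direction to observe, and so influences the diffusion. We show that the adversary
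can cancel this influence at no cost.

Several other ideas come from earlier work. With full information, mirror descent
is nearly optimal in general geometries \cite{SST}, and exact constants can be
described by differential equations \cite{DK}. Optimizing exploration jointly
with the estimator, and the duality between this problem and information ratios,
are due to \cite{LS,LG}. Building on these, \cite{FRSS} gives general upper and
lower bounds for adversarial bandits, which differ by factors depending on the
size of the decision set. Gaussian width is known to govern some stochastic
linear problems \cite{WKJ,YY}, and adversaries reacting to the learner's
exploration appear in other recent lower bounds, such as \cite{BOS}.

\section{Algorithm and Main Results}

Assume that $\Wcal$ has more than one point, and translate it so that the origin
is in its relative interior. Let $L$ be its span and $\Pi$ the orthogonal
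projection onto $L$. Hessians of functions on $\Wcal$ are operators on $L$, and
$\inner{A,B}=\tr(AB)$ for symmetric operators.

An \emph{estimator} is a random pair $(\bu,e)$, consisting of a unit vector
$\bu\in\reals^d$ and a function $e:\reals\to L$. We require that $e$ be bounded by a
deterministic constant and have a Lipschitz constant of finite expectation. The
output on a gradient $\bg$ is $\tg=e(\inner{\bg,\bu})$. The estimator is
\emph{unbiased} if $\E\tg=\Pi\bg$ for all $\bg\in\Gcal$. One example has $\bu$
uniform and $e(y)=d\,y\,\Pi\bu$ (linear maps are understood to be clipped outside
the range of possible inputs). For $\Lambda\succ0$ on $L$, let
\[
V(\Lambda)=\inf_{\text{unbiased estimators}}\ \sup_{\bg\in\Gcal}\ \E\inner{\tg,\Lambda^{-1}\tg}.
\]
This function is finite, positive and nonincreasing, and $V(a\Lambda)=V(\Lambda)/a$
for $a>0$. These properties make it continuous.

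Call $\psi$ \emph{admissible} if it is $C^2$ on a neighborhood of $\Wcal$ in $L$, and
\begin{equation}\label{eq:adm}
\nabla^2\psi(\bw)\prec0,\qquad V(-\nabla^2\psi(\bw))<\psi(\bw)\qquad\text{for all }\bw\in\Wcal.
\end{equation}
For instance, $M-\norm{\bw}_2^2$ is admissible for large $M$. Define
\[
\kappa=\kappa(\Wcal,\Gcal)=\inf_{\psi\text{ admissible}}\ \max_{\bw\in\Wcal}\psi(\bw).
\]
By \lemref{lem:convex} below, this is a convex program. Given an admissible $\psi$,
compactness provides an $\epsilon>0$ and a finite list of unbiased estimators,
such that for each $\bw\in\Wcal$ one of them satisfies
\begin{equation}\label{eq:choice}
\sup_{\bg\in\Gcal}\E\inner{\tg,(-\nabla^2\psi(\bw))^{-1}\tg}\le(1-\epsilon)\psi(\bw).
\end{equation}

\begin{algorithm}
\caption{Two-Point Mirror Descent with Decreasing Regularization}
\label{alg:main}
\begin{algorithmic}
\STATE Input: Admissible $\psi$, offset $T_0$, exploration parameter $\delta>0$
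\STATE Let $\btheta_0=\mathbf 0$ and $a_t=\sqrt{T+T_0-t}$
\FOR{$t=1,\ldots,T$}
\STATE Predict $\bw_t=\arg\max_{\bw\in\Wcal}\inner{\btheta_{t-1},\bw}+a_{t-1}\psi(\bw)$
\STATE Draw $(\bu_t,e_t)$ from the first listed estimator satisfying \eqref{eq:choice} at $\bw_t$
\STATE Independently, draw $\bx_t$ uniformly from the ball of radius $\delta$ around $\bw_t$ in $\reals^d$
\STATE Use two queries to compute $y_t=\delta^{-2}\left(f_t(\bx_t+\delta^2\bu_t)-f_t(\bx_t)\right)$
\STATE Let $\tg_t=e_t(y_t)$ and $\btheta_t=\btheta_{t-1}-\tg_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The following hold for all $\Wcal$ and $\Gcal$.
\begin{enumerate}
\item For each admissible $\psi$ there are constants $T_0,C$, independent of $T$,
such that Algorithm~\ref{alg:main} with $\delta\le1/(2T)$ satisfies, for every
$T$, every adversary and every $\bw^*\in\Wcal$,
\[
\E\left[\sum_{t=1}^Tf_t(\bw_t)-\sum_{t=1}^Tf_t(\bw^*)\right]\le\sqrt T\,\max_{\Wcal}\psi+C.
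\]
\item No learner achieves a leading constant below $\kappa$, even against affine
losses. Thus
\[
\lim_{T\to\infty}\Rcal_T/\sqrt T=\kappa(\Wcal,\Gcal).
\]
\end{enumerate}
\end{theorem}

In this generality we make no claim about the size of $C$ or about running time.

To evaluate $\kappa$ we use two tools. First, suppose that $\psi$ is $C^2$ only on
the relative interior of $\Wcal$, and there satisfies $\nabla^2\psi\prec0$ and
$V(-\nabla^2\psi)\le\psi$. Then still $\kappa\le\sup\psi$, because
$a^2\psi(\cdot/a)$ is admissible for all $a>1$. Second, we have the following
estimates, proved in Appendix~\ref{app:V}.

\begin{lemma}\label{lem:V}
Let $H\succ0$ on $L$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and extend it by zero to $\reals^d$.
\begin{enumerate}
\item If $\Gcal$ is the Euclidean unit ball, then for every $k\le\dim L$,
\[
\max\left\{\pi^{-2}\tr H,\ \ \tr H-9\lambda_1^{1/3}(\tr H)^{2/3},\ \ k\lambda_k\right\}\le V(H^{-1})\le\tr H.
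\]
\item If $\Gcal=[-1,1]^d$, then
$\pi^{-2}(\tr H^{1/2})^2\le V(H^{-1})\le\left(\sum_i\sqrt{H_{ii}}\right)^2$.
\end{enumerate}
\end{lemma}

Our first application is to the losses covered by \eqref{eq:shamir}. Let
$h(\btheta)=\max_{\bw\in\Wcal}\inner{\btheta,\bw}$, let $\omega=\E h(\bz)$ be the
Gaussian width ($\bz$ always denotes a standard Gaussian vector), and let $D$ be
the Euclidean diameter of $\Wcal$.

\begin{corollary}\label{cor:2}
If the losses are $G_2$-Lipschitz in the Euclidean norm, then for every $\Wcal$,
\[
\max\left\{\frac1\pi,\ 1-9\left(\frac D\omega\right)^{1/3}\right\}\le\frac{\kappa}{G_2\,\omega}\le1.
\]
If $\Wcal$ is the ball of radius $R$, then $G_2R\sqrt{d-1}\le\kappa\le G_2R\sqrt d$.
\end{corollary}

For example, as $d\to\infty$ we get $\kappa\sim\sqrt{2/\pi}\,G_2d$ on $[-1,1]^d$, and
$\kappa\sim G_2\sqrt{2\log d}$ on the simplex.

\begin{proof}
Scale so that $G_2=1$ and work in $L$. The function $\Phi(\btheta)=\E h(\btheta+\bz)$
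is smooth, with Hessian $H=\E[\nabla h(\btheta+\bz)\bz^\top]$. For a unit vector
$\bv$, the derivative of $h$ along any line parallel to $\bv$ is nondecreasing,
nonconstant, and confined to an interval of length $D$. Hence
\begin{equation}\label{eq:hess}
0\prec H\preceq\frac{D}{\sqrt{2\pi}}I.
\end{equation}
Let $\psi_0(\bw)=\inf_{\btheta}\Phi(\btheta)-\inner{\btheta,\bw}$. Since
$h\le\Phi\le h+\omega$, Legendre duality shows that $\psi_0$ is finite exactly on
$\Wcal$, that it is concave and upper semicontinuous with maximum $\Phi(\mathbf0)=\omega$,
and that $\nabla\Phi$ is a diffeomorphism onto the relative interior of $\Wcal$. At
$\bw=\nabla\Phi(\btheta)$, using $h(\bx)=\inner{\nabla h(\bx),\bx}$,
\[
-\nabla^2\psi_0(\bw)=H^{-1},\qquad\psi_0(\bw)=\E\inner{\nabla h(\btheta+\bz),\bz}=\tr H.
\]
\lemref{lem:V} now gives $\kappa\le\omega$.

Conversely, let $\psi$ be admissible, let $a>0$, and let $\bw$ maximize $a\psi_0-\psi$.
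Then $\nabla\psi(\bw)/a$ is a supergradient of $\psi_0$ at $\bw$. So $\bw$ lies in the
range of $\nabla\Phi$ and is interior. The second-order condition gives
$-\nabla^2\psi(\bw)\preceq aH^{-1}$, whence $\psi(\bw)\ge V(H^{-1})/a$ and
\[
a\omega-\max\psi\le a\psi_0(\bw)-\psi(\bw)\le a\tr H-V(H^{-1})/a.
\]
By \lemref{lem:V}, the right side is at most $0$ for $a=1/\pi$, and at most
$9D^{1/3}\omega^{2/3}$ for $a=1$.

On the unit ball, $\omega\le\sqrt d$. For $d\ge2$ put
$\psi_1(\bw)=\sqrt{(d-1)(1-\norm{\bw}_2^2)}$. A positive maximum of $\psi_1-\psi$
would be interior. There the top $d-1$ eigenvalues of $(-\nabla^2\psi_1)^{-1}$ equal
$\psi_1/(d-1)$, so $\psi>V(-\nabla^2\psi)\ge V(-\nabla^2\psi_1)\ge\psi_1$, a
contradiction. Thus $\psi(\mathbf0)\ge\sqrt{d-1}$.
\end{proof}

For these losses there is also an explicit bound at every horizon. The algorithm
and proof are in Appendix~\ref{app:finite}.

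\begin{theorem}\label{thm:finite}
If the losses are $G_2$-Lipschitz in the Euclidean norm, then for all $\Wcal$ and $T\ge1$,
\[
\Rcal_T\le G_2\left(\omega+\frac{3D}{\sqrt{2\pi}}\right)\left(\sqrt T+2T^{1/4}\right).
\]
\end{theorem}

This implies \eqref{eq:shamir} with $c=17$, for all choices of norm and
regularizer at once. Indeed, $\Wcal$ contains a segment of length $D$, so
$D/\sqrt{2\pi}\le\omega$ and the bound is at most $12G_2\omega\sqrt T$. Strong
convexity at midpoints bounds the $\norm{\cdot}$-diameter of $\Wcal$ by $\sqrt8R$, so
$\omega\le\sqrt2R\,\E\norm{\bz}_*\le p_*R\sqrt{2d}$.

Our second application is to the $1$-norm. Passing through the Euclidean
Lipschitz constant would cost a factor $\sqrt{\log d}$ here. We avoid it by letting
the estimator depend on $\bw$.

\begin{corollary}\label{cor:1}
If $\Wcal$ is the probability simplex in $\reals^d$, $d\ge2$, and the losses are
$G_1$-Lipschitz in the $1$-norm, then $G_1\sqrt d/36\le\kappa\le G_1\sqrt{8d}$.
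\end{corollary}

\begin{proof}
Take $G_1=1$ and use the usual coordinates. Let $r(\bw)=-2\sum_i\sqrt{w_i}$, the
regularizer behind the multi-armed bandit algorithm of \cite{AB}. The inverse of
its Hessian on $L$ is at most $2\operatorname{diag}(w_i^{3/2})$, so
$V(\nabla^2r)\le2(\sum_iw_i^{3/4})^2\le A:=2\sqrt d$. The function
$\psi=\sqrt{-2Ar}$ has $-\nabla^2\psi\succeq(A/\psi)\nabla^2r$. Therefore
$V(-\nabla^2\psi)\le\psi\le\sqrt{8d}$.

For the lower bound, let $\psi$ be admissible, $a=\sqrt d/36$, and
$\psi_1(\bw)=a(1-4d\norm{\bw-\mathbf1/d}_2^2)$. Suppose that $\psi_1-\psi$ has a positive
maximum at $\bw$. Then $\psi_1(\bw)>0$, so fewer than $d/4$ coordinates of $\bw$ vanish,
and $\bw$ is in the relative interior of a face of dimension $k\ge d/4$. By the
second-order condition on this face, $-\nabla^2\psi(\bw)$ has $k$ eigenvalues which
are at most $8ad$. \lemref{lem:V} gives
$\psi(\bw)>k^2/(8\pi^2ad)\ge a\ge\psi_1(\bw)$, a contradiction. Hence
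$\psi(\mathbf1/d)\ge a$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Part 1 is a short potential argument. For part 2, we show that the regret which
the adversary can force, viewed as a function of the mean of a hidden comparator,
becomes admissible after smoothing. The key steps are Lemmas~\ref{lem:convex}
and~\ref{lem:steer}. Constants in $O(\cdot)$ never depend on the number of rounds
or on $\delta$.

\subsection*{Upper bound}

The first lemma uses two perturbations of different sizes, an idea from \cite{DJWW}.
Let $G=\max_{\bg\in\Gcal}\norm{\bg}_2$.

\begin{lemma}\label{lem:diff}
The gradient $\bg_t=\nabla f_t(\bx_t)\in\Gcal$ exists almost surely, and
$f_t(\bw_t)-f_t(\bw^*)\le\inner{\bg_t,\bw_t-\bw^*}+2G\delta$. Moreover,
$\E_{\bx_t}|y_t-\inner{\bg_t,\bu_t}|\le2Gd\delta$ for every value of $\bu_t$.
\end{lemma}
\begin{proof}
Convex functions are differentiable almost everywhere, and the first inequality
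follows from convexity at $\bx_t$. Convexity also gives, almost surely,
\[
0\le y_t-\inner{\bg_t,\bu_t}\le\inner{\nabla f_t(\bx_t+\delta^2\bu_t),\bu_t}-\inner{\nabla f_t(\bx_t),\bu_t}.
\]
The laws of $\bx_t$ and $\bx_t+\delta^2\bu_t$ are within total variation distance
$1-(1-\delta)^d\le d\delta$, which bounds the expectation of the right side by $2Gd\delta$.
\end{proof}

Let $F_t(\bw)=\inner{\btheta_t,\bw}+a_t\psi(\bw)$, with maximizer $\bw_{t+1}$ on $\Wcal$.
Write $\bv=\bw_{t+1}-\bw_t$ and $\Lambda=-\nabla^2\psi(\bw_t)$. The function $F_{t-1}$ is
$\Omega(a_{t-1})$-strongly concave and $F_t-F_{t-1}$ is $O(1)$-Lipschitz, so
$\norm{\bv}_2=O(T_0^{-1/2})$, with a constant independent of $T_0$. By uniform
continuity of $\psi$ and $\nabla^2\psi$, and optimality of $\bw_t$, a large enough $T_0$ ensures
\[
F_{t-1}(\bw_{t+1})\le F_{t-1}(\bw_t)-\frac{(1-\epsilon/2)a_{t-1}}2\inner{\bv,\Lambda\bv},
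\qquad\psi(\bw_{t+1})\ge(1-\epsilon/2)\psi(\bw_t).
\]
Using $a_{t-1}-a_t\ge1/(2a_{t-1})$ and maximizing over $\bv$, we get
\[
F_t(\bw_{t+1})-F_{t-1}(\bw_t)+\inner{\tg_t,\bw_t}\le
\frac1{2a_{t-1}}\left(\frac{\inner{\tg_t,\Lambda^{-1}\tg_t}}{1-\epsilon/2}-(1-\epsilon/2)\psi(\bw_t)\right).
\]
Given the past, $\bg_t$ is independent of $(\bu_t,e_t)$. By \lemref{lem:diff}, the
bounded vectors $\tg_t$ and $e_t(\inner{\bg_t,\bu_t})$ are at expected distance
$O(\delta)$. So by \eqref{eq:choice}, the right side has expectation at most $O(\delta)$.
Sum over $t$, and use $F_T(\bw_{T+1})\ge\inner{\btheta_T,\bw^*}$ and unbiasedness:
\[
\E\sum_{t=1}^T\inner{\bg_t,\bw_t-\bw^*}\le\sqrt{T+T_0}\,\max_\Wcal\psi+O(T\delta).
\]
Together with \lemref{lem:diff}, this proves part 1.

\subsection*{Lower bound}

\begin{lemma}\label{lem:convex}
The function $V$ is convex.
\end{lemma}
\begin{proof}
Let $\Lambda=\alpha_1\Lambda_1+\alpha_2\Lambda_2$ be a convex combination. Diagonalize the
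two quadratic forms simultaneously. In the dual coordinates,
$\inner{\bg,\Lambda_j^{-1}\bg}=\sum_kg_k^2/\lambda_{jk}$ and
$\inner{\bg,\Lambda^{-1}\bg}=\sum_kg_k^2/\lambda_k$, where $\lambda_k=\sum_j\alpha_j\lambda_{jk}$.
Convexity of $x^{-1/2}$ gives
$c_k:=\sum_j\alpha_j\sqrt{\lambda_k/\lambda_{jk}}\ge1$.

Given two unbiased estimators with outputs $\tg^{(1)},\tg^{(2)}$, run the $j$-th
with probability $\alpha_j$, and multiply coordinate $k$ of its output by
$\sqrt{\lambda_k/\lambda_{jk}}/c_k$. The result $\tg$ is unbiased, and for every $\bg\in\Gcal$,
\[
\E\inner{\tg,\Lambda^{-1}\tg}=\sum_j\alpha_j\sum_k\frac{\E(\tilde g^{(j)}_k)^2}{c_k^2\lambda_{jk}}
\le\sum_j\alpha_j\E\inner{\tg^{(j)},\Lambda_j^{-1}\tg^{(j)}}.\qedhere
\]
\end{proof}

Next we describe $V$ from the adversary's side. A \emph{signal} is a symmetric
probability measure $\rho$ on $\Gcal$, together with a bounded odd function
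$s:\Gcal\to L$. For $\bg\sim\rho$ and a unit vector $\bu$, put
\[
\beta=\E\inner{s(\bg),\bg},\qquad s_\bu=\E[s(\bg)\mid\inner{\bg,\bu}],\qquad J_\bu=\E[s_\bu s_\bu^\top].
\]
The adversary will tilt $\rho$ slightly along $s$. Then $\beta$ measures its gain, and
$J_\bu$ measures what a query in direction $\bu$ reveals.

\begin{lemma}\label{lem:dual}
If $0<v<V(\Lambda)$, some signal has $\beta=v$ and $\inner{\Lambda,J_\bu}\le v$ for all $\bu$.
\end{lemma}
\begin{proof}
Fix $v_1\in(v,V(\Lambda))$ and write $|\bx|^2=\inner{\bx,\Lambda^{-1}\bx}$. For small
$\eta>0$, let $\bzeta$ have a smooth symmetric density $\varphi$ supported in $\eta\Gcal$.
Let $\mathcal A\subset C(\Gcal,L)\times C(\Gcal)$ consist of the pairs $(\mu,q)$ for which
some estimator, possibly biased, has $\E\tg=\mu(\bg)$ and $\E|\tg|^2\le q(\bg)$ on $\Gcal$.
Estimators can be mixed, so $\mathcal A$ is convex.

We claim that $(\Pi,v_1)$ is not in the uniform closure of $\mathcal A$. Otherwise,
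for every $\varepsilon>0$ some estimator has second moment at most $v_1+\varepsilon$ and a bias
function $b$ with $|b|\le\varepsilon$ on $\Gcal$. Extend $b$ by zero. Apply this estimator to
$(1-\eta)\bg+\bzeta\in\Gcal$, whose inner product with $\bu$ can be computed from
$\inner{\bg,\bu}$. The output $\tg'$ has mean $(1-\eta)\Pi\bg+(b*\varphi)((1-\eta)\bg)$.
By Fourier inversion, the last term equals
\[
(2\pi)^{-d}\int\hat\varphi(\boldsymbol\xi)\operatorname{Re}\left(\hat b(\boldsymbol\xi)
\exp\big(\mathrm i(1-\eta)\inner{\boldsymbol\xi,\bg}\big)\right)d\boldsymbol\xi.
\]
Sampling $\boldsymbol\xi$ proportionally to $|\hat\varphi|$ and taking
$\bu=\boldsymbol\xi/\norm{\boldsymbol\xi}_2$ gives an estimator $\tg''$ with this mean
and with $|\tg''|\le C_\eta\varepsilon$. Its Lipschitz constant is integrable, as $\hat\varphi$
decays rapidly. Now output $\tg'/(1-\eta)^2$ with probability $1-\eta$, and
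$-\tg''/(\eta(1-\eta))$ otherwise. This is unbiased, with second moment at most
$(v_1+\varepsilon)/(1-\eta)^3+C'_\eta\varepsilon^2$. Letting $\varepsilon\to0$ and then $\eta\to0$
gives $V(\Lambda)\le v_1$, a contradiction.

By the Hahn--Banach and Riesz theorems, there are a finite signed measure $\rho$
and a finite $L$-valued measure $\sigma$ on $\Gcal$ such that, with $\beta_0=\int\inner{\bg,d\sigma}$,
\[
\sup_{(\mu,q)\in\mathcal A}\left(2\int\inner{\mu,d\sigma}-\int q\,d\rho\right)<2\beta_0-v_1\rho(\Gcal).
\]
Since $q$ can be increased freely, $\rho\ge0$. Since unbiased estimators exist,
$\rho\ne0$. Normalize so that $\rho(\Gcal)=1$. Deterministic estimators then give, for all
$\bu$ and all bounded Lipschitz $e$,
\begin{equation}\label{eq:sep}
2\int\inner{e(\inner{\bg,\bu}),d\sigma}-\int|e(\inner{\bg,\bu})|^2d\rho\le2\beta_0-v_1.
\end{equation}
Taking $e=0$ shows that $\beta_0>0$.

We apply three operations, each preserving $\beta_0$ and \eqref{eq:sep}. First, replace $\rho$
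by its even part and $\sigma$ by its odd part (average \eqref{eq:sep} for $e(y)$ and
$-e(-y)$). Second, convolve both with $\varphi$ (apply \eqref{eq:sep} to
$\E e(y+\inner{\bzeta,\bu})$ and use Jensen's inequality). Third, add to $\rho$ a uniform
measure of mass $\eta$ on $(1+\eta)\Gcal$. Now $s=d\sigma/d\rho$ is bounded and odd.
Bounded Lipschitz functions are dense in $L^2$, so maximizing \eqref{eq:sep} over $e$ gives
\[
\int\inner{s_\bu,\Lambda s_\bu}\,d\rho\le2\beta_0-v_1\le\beta_0^2/v_1.
\]
Divide both $\rho$ and the variable $\bg$ by $1+\eta$. This produces a signal with $\beta>0$ and
$\inner{\Lambda,J_\bu}\le(1+\eta)^3\beta^2/v_1$, which is at most $\beta^2/v$ for small $\eta$.
Finally, multiply $s$ by $v/\beta$.
\end{proof}

A single signal controls only the scalar $\inner{\Lambda,J_\bu}$. By switching among
signals, the adversary can control the whole matrix. The proof follows the
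reduction from approachability to online learning \cite{ABH}, and convexity of $V$
supplies the target.

\begin{lemma}\label{lem:steer}
For each $\Lambda_0\succ0$ there is $Q\succeq0$ with $\inner{\Lambda_0,Q}=V(\Lambda_0)$ and the
following property. For every $\varepsilon>0$ there is a finite family of signals, and for
all large $n$ a rule selecting $(\rho_t,s_t)$ from it as a function of
$\bu_1,\ldots,\bu_{t-1}$, such that for all unit vectors $\bu_1,\ldots,\bu_n$,
\[
\bar\beta:=\frac1n\sum_{t=1}^n\beta_t\ge V(\Lambda_0)-\varepsilon,\qquad
\bar J:=\frac1n\sum_{t=1}^nJ_t\preceq Q+\varepsilon I.
\]
Here $\beta_t$ and $J_t$ are the values of $\beta$ and $J_{\bu_t}$ for the $t$-th signal.
\end{lemma}
\begin{proof}
By \lemref{lem:convex}, $V$ has a subgradient $-Q$ at $\Lambda_0$. Monotonicity gives
$Q\succeq0$, and differentiating $V(a\Lambda_0)=V(\Lambda_0)/a$ at $a=1$ gives
$\inner{\Lambda_0,Q}=V(\Lambda_0)$. Thus
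\begin{equation}\label{eq:sub}
V(\Lambda)\ge2V(\Lambda_0)-\inner{\Lambda,Q}\qquad\text{for all }\Lambda\succ0.
\end{equation}
For small $\eta>0$ let $\mathcal K=\{\Lambda:\eta I\preceq\Lambda\preceq\eta^{-2}I\}$. By
\lemref{lem:dual}, continuity and compactness, there is a finite family which contains,
for each $\Lambda\in\mathcal K$, a signal with
\[
\beta\le V(I)/\eta,\qquad2\beta-\inner{\Lambda,J_\bu}\ge V(\Lambda)-\eta\quad\text{for all }\bu.
\]
Choose $\Lambda_t\in\mathcal K$ by online gradient ascent on the rewards
$\Lambda\mapsto\inner{\Lambda,J_t-Q}$, and use the signal for $\Lambda_t$ in round $t$. For bounded
linear rewards on a compact convex set, this method has regret $O(\sqrt n)$ on every
sequence \cite{Zinkevich}. By \eqref{eq:sub},
$2\beta_t\ge2V(\Lambda_0)+\inner{\Lambda_t,J_t-Q}-\eta$. So for large $n$,
\[
2V(I)/\eta\ge2\bar\beta\ge2V(\Lambda_0)+\inner{\Lambda,\bar J-Q}-2\eta\qquad\text{for all }\Lambda\in\mathcal K.
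\]
The choice $\Lambda=\eta I$ gives $\bar\beta\ge V(\Lambda_0)-\eta(1+\tr Q)$. For a unit vector
$\bv\in L$, the choice $\Lambda=\eta I+(\eta^{-2}-\eta)\bv\bv^\top$ gives
\[
\inner{\bv,(\bar J-Q)\bv}\le\frac{2V(I)/\eta+\eta(2+\tr Q)}{\eta^{-2}-\eta}.
\]
Both errors tend to zero with $\eta$.
\end{proof}

We now turn signals into adversaries. A \emph{query rule} chooses each unit vector
$\bu_t$ as a function of the history $(\bu_j,y_j)_{j<t}$, where from here on
$y_j=\inner{\bg_j,\bu_j}$. A \emph{plan} of length $n$ consists of a hidden random label $i$
from a finite set, a point $\bw^{(i)}\in L$ for each label, and a law for each
$\bg_t\in\Gcal$ given the label and the history. We require that under every query rule,
\begin{equation}\label{eq:fair}
\E[\bg_t\mid(\bu_j,y_j)_{j<t}]=\mathbf0.
\end{equation}
The \emph{payoff} of the plan is the infimum over query rules of
$\E\inner{\bw^{(i)},\sum_{t\le n}\bg_t}$. For $\bw\in\Wcal$, let $\Psi_n(\bw)$ be the supremum of the
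payoffs of plans whose points lie in $\Wcal$ and have mean $\bw$.

\begin{lemma}\label{lem:plan}
We have $0\le\Psi_n\le\Rcal_n$, even if $\Rcal_n$ is defined with affine losses only.
\end{lemma}
\begin{proof}
Zero gradients give $\Psi_n\ge0$. Given a plan and a learner, use $\bw^*=\bw^{(i)}$ and
$f_t(\bw)=b_t-\inner{\bg_t,\bw}$, with independent offsets $b_t$ uniform on $[-B,B]$. Let $\bu_t$
be the direction from the first query to the second, or a fixed direction if they coincide.
The difference of the two answers is a known multiple of $y_t$. Given $\bg_t$, the label and
the past, the first answer is within total variation distance $O(1/B)$ of the uniform law.
Replacing it by an independent uniform variable in every round, and keeping the
difference, therefore changes the expected regret by $O(n^2/B)$.

After this replacement, condition on these variables and on the learner's randomness.
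The learner becomes a query rule, and $\bw_t$ becomes a function of the history. By
\eqref{eq:fair}, $\E\inner{\bg_t,\bw_t}=0$, so the expected regret is at least the payoff.
In the original game, some fixed label gives at least the average regret. Let $B\to\infty$.
\end{proof}

\begin{lemma}\label{lem:block}
For every $\Lambda\succ0$ and $\varepsilon>0$ there is a finitely supported, mean-zero random vector
$\bgamma\in L$ with $\E\inner{\bgamma,\Lambda\bgamma}\le V(\Lambda)+\varepsilon$, such that for all large $n$,
some plan of length $n$ has its point distributed as $\bgamma$ and payoff at least
$(V(\Lambda)-\varepsilon)\sqrt n$.
\end{lemma}
\begin{proof}
Apply \lemref{lem:steer} to $\Lambda$ with accuracy $\eta$, and put $Q'=Q+\eta I$. We will choose
$\eta$ small, then $M$ large, then $N$ large, and finally let $n$ grow. Use orthonormal
coordinates on $L$ in which $\Lambda$ is diagonal.

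\emph{Labels.} A label $i$ is an array of signs, with $N$ signs for each coordinate $k$.
The $k$-th coordinate of its point $\bgamma_i$ is $2M$ times the average of those signs. For
$\bx\in L$, let $\chi_i(\bx)$ be the probability of $i$ when all signs are independent and
those of coordinate $k$ have mean $\frac12\sin(x_k/M)$. The $\chi_i$ are trigonometric
polynomials which sum to one and are bounded below by some $c_0>0$. Moreover,
\begin{equation}\label{eq:labels}
\sum_i\chi_i(\bx)\bgamma_i=\big(M\sin(x_k/M)\big)_k,\qquad
\sum_i\chi_i(\bx)\inner{\bgamma_i,\Lambda\bgamma_i}\le\inner{\bx,\Lambda\bx}+\frac{4M^2\tr\Lambda}N.
\end{equation}
For $C\succeq0$ let $P_i(\bx,C)=\E\chi_i(\bx+C^{1/2}\bz)\ge c_0$. These functions have bounded
derivatives of each order, and $\partial_CP_i=\frac12\nabla_\bx^2P_i$. Give label $i$ the prior
probability $p_{0,i}=P_i(\mathbf0,Q')$. By \eqref{eq:labels}, the resulting $\bgamma$ has mean zero and
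\begin{equation}\label{eq:cost}
\E\inner{\bgamma,\Lambda\bgamma}\le V(\Lambda)+(\eta+4M^2/N)\tr\Lambda.
\end{equation}

\emph{Gradients.} Select signals as in \lemref{lem:steer}, and define the following
functions of the history:
\[
\Delta_t=\frac{\E_{\bg\sim\rho_t}[s_t(\bg)\mid\inner{\bg,\bu_t}=y_t]}{\sqrt n},\qquad
X_t=\sum_{j\le t}\Delta_j,\qquad C_t=Q'-\frac1n\sum_{j\le t}J_j.
\]
\lemref{lem:steer} guarantees that $C_t\succeq0$. Let
\[
\bq_{t,i}=\nabla_\bx P_i(X_{t-1},C_{t-1}),\qquad p_{t,i}=p_{t-1,i}+\inner{\bq_{t,i},\Delta_t}.
\]
If some $p_{t,i}$ falls below $c_0/2$, we say that the plan \emph{stops}, and we set all later
vectors $\bq$ to zero. Given label $i$, draw $\bg_t$ with density
\[
1+\frac{\inner{\bq_{t,i},s_t(\bg)}}{\sqrt n\,p_{t-1,i}}
\]
relative to $\rho_t$. For large $n$ this is positive, and it integrates to one because $s_t$ is odd.

By induction, $p_t$ is the posterior law of the label. Indeed, if this holds at time $t-1$,
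the conditional law of $(i,\bg_t)$ given the history is
\begin{equation}\label{eq:joint}
\left(p_{t-1,i}+n^{-1/2}\inner{\bq_{t,i},s_t(\bg)}\right)\rho_t(d\bg).
\end{equation}
Since $\sum_i\bq_{t,i}=\mathbf0$, the marginal of $\bg_t$ is $\rho_t$, and conditioning on $y_t$ gives
$p_t$. In particular, \eqref{eq:fair} holds. Also, $\Delta_t$ has conditional mean zero and
covariance $J_t/n$, so $\E\norm{X_t+C_t^{1/2}\bz}_2^2=\tr Q'$.

\emph{Stopping is rare.} By Taylor's theorem, with derivatives taken at $(X_{t-1},C_{t-1})$,
\[
P_i(X_t,C_t)-P_i(X_{t-1},C_{t-1})=\inner{\nabla_\bx P_i,\Delta_t}
+\tfrac12\inner{\nabla_\bx^2P_i,\Delta_t\Delta_t^\top-J_t/n}+O(n^{-3/2}).
\]
The middle terms are martingale differences of size $O(1/n)$. Up to and including the stopping
time, $P_i(X_t,C_t)-p_{t,i}$ equals their sum plus $O(n^{-1/2})$. Stopping requires this difference to
exceed $c_0/2$ for some $i$. By Doob's inequality, that has probability $O(1/n)$, uniformly over
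query rules.

\emph{Payoff.} By \eqref{eq:joint}, the conditional expectation of $\inner{\bgamma,\bg_t}$ is
$n^{-1/2}\E_{\bg\sim\rho_t}\inner{\bg,A_ts_t(\bg)}$, where $A_t=\sum_i\bgamma_i\bq_{t,i}^\top$.
Before stopping, \eqref{eq:labels} shows that $A_t$ is the average of
$\operatorname{diag}(\cos(x_k/M))$ over $\bx=X_{t-1}+C_{t-1}^{1/2}\bz$. Afterwards $A_t=0$. Hence
$\E\norm{I-A_t}_{\rm op}\le\tr Q'/(2M^2)+O(1/n)$. Let $S$ bound $\norm{s}_2$ over the finite family,
which does not depend on $M$ or $N$. The payoff is at least
\[
\sqrt n\left(V(\Lambda)-\eta-\frac{GS\tr Q'}{2M^2}-O(1/n)\right).
\]
Together with \eqref{eq:cost}, choosing the parameters in the stated order proves the lemma.
\end{proof}

We can now prove part 2 of the theorem. Let
\[
\underline\kappa=\liminf_{n\to\infty}\Rcal_n/\sqrt n,\qquad
\psi_\infty(\bw)=\liminf_{n\to\infty}\Psi_n(\bw)/\sqrt n,
\]
where $\Rcal_n$ may be restricted to affine losses. By \lemref{lem:plan} and part 1,
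$0\le\psi_\infty\le\underline\kappa<\infty$. Choosing at random between two plans gives a plan, so each
$\Psi_n$ is concave, and hence so is $\psi_\infty$.

Fix $\Lambda,\varepsilon$ and the vector $\bgamma$ of \lemref{lem:block}. Suppose that $\tau\in(0,1)$ and that
$\bw+\tau\bgamma$ always lies in $\Wcal$. Run the plan of that lemma for $\lfloor\tau^2n\rfloor$ rounds. If its
label is $i$, spend the remaining rounds on a nearly optimal plan with mean $\bw+\tau\bgamma_i$. The label of
this second plan is drawn in advance, and its point serves as the point of the combined plan.

In the second phase, \eqref{eq:fair} and the payoff guarantee hold conditionally on $i$ and the first-phase
history, so they survive averaging. Given $i$ and the entire first phase, the point has mean
$\bw+\tau\bgamma_i$, and the constant $\bw$ contributes nothing to the payoff by \eqref{eq:fair}. Adding the
two payoffs, dividing by $\sqrt n$ and taking lower limits yields
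\begin{equation}\label{eq:dp}
\psi_\infty(\bw)\ge\tau^2(V(\Lambda)-\varepsilon)+\sqrt{1-\tau^2}\;\E\psi_\infty(\bw+\tau\bgamma).
\end{equation}

This inequality is preserved by averaging over translations. Fix $\eta\in(0,1)$, let $\bzeta$ have a smooth
density on $L$ supported in $\frac\eta2\Wcal$, and put $\bar\psi(\bw)=\E\psi_\infty(\bw+\bzeta)$. Near
$(1-\eta)\Wcal$, this function is smooth and concave, with values in $[0,\underline\kappa]$. It satisfies
\eqref{eq:dp} at each $\bw\in(1-\eta)\Wcal$, for all small $\tau$. Expanding to second order in $\tau$ gives
\[
\bar\psi(\bw)\ge2(V(\Lambda)-\varepsilon)+\E\inner{\bgamma,\nabla^2\bar\psi(\bw)\bgamma}.
\]
If $\Lambda\succ-\nabla^2\bar\psi(\bw)$, the right side is at least $V(\Lambda)-3\varepsilon$. As $\varepsilon$ is arbitrary,
\[
V(\Lambda)\le\bar\psi(\bw)\qquad\text{for all }\bw\in(1-\eta)\Wcal\text{ and }\Lambda\succ-\nabla^2\bar\psi(\bw).
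\]
By homogeneity of $V$, it follows that
\[
\psi(\bw)=\frac{\bar\psi((1-\eta)\bw)}{1-\eta}+\eta\left(1+D^2-\norm{\bw}_2^2\right)
\]
satisfies \eqref{eq:adm}. Therefore $\kappa\le\underline\kappa/(1-\eta)+\eta(1+D^2)$, and letting $\eta\to0$
gives $\kappa\le\underline\kappa$. Part 1 gives $\limsup_T\Rcal_T/\sqrt T\le\kappa$, which completes the proof.\qed

\appendix

\section{Proof of \lemref{lem:V}}\label{app:V}

\emph{Upper bounds.} Choose $\bu$ from an orthonormal family with probability $q_\bu$, and output
$y\,\Pi\bu/q_\bu$. For the ball, use the eigenvectors of $H$ with probabilities $\lambda_k/\tr H$. This gives
$\E\inner{\tg,H\tg}=\norm{\Pi\bg}_2^2\tr H$. For the cube, use the coordinate vectors with probabilities $q_i$
proportional to $\sqrt{H_{ii}}$. Those with $H_{ii}=0$ are orthogonal to $L$ and can be omitted. This gives
$\sum_ig_i^2H_{ii}/q_i\le(\sum_i\sqrt{H_{ii}})^2$.

\emph{The bound $k\lambda_k$.} Let $\bg$ be uniform on the unit sphere of the span of the top $k$
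eigenvectors, and let $\Pi'$ project onto that span. For fixed $\bu$, the vector $\E[\bg\mid\inner{\bg,\bu}]$ is the
projection of $\bg$ onto the span of $\Pi'\bu$, and has second moment at most $1/k$. So every unbiased estimator has
$1=\E\inner{\tg,\bg}\le(\E\norm{\Pi'\tg}_2^2/k)^{1/2}$, and hence $\E\inner{\tg,H\tg}\ge k\lambda_k$.

\emph{A van Trees bound.} Let $\bg$ have a density $p$ on a subspace $L'\supseteq L$, supported in $\Gcal$,
with $\sqrt p$ Lipschitz. Put $s=-\nabla\log p(\bg)$, and suppose that $\E[ss^\top]\preceq K^{-1}$ on $L'$. We claim that
\begin{equation}\label{eq:vt}
V(H^{-1})\ge\left(\tr(K^{1/2}H^{1/2})\right)^2.
\end{equation}
Fix $(\bu,e)$ and replace $\bu$ by its projection onto $L'$. Integration by parts gives
$\E_\bg[\tg s^\top]=\bv\bu^\top$, where $\bv=\E_\bg e'(\inner{\bg,\bu})$, or $\bv=\mathbf0$ if the projection vanishes.
The variable $\inner{s,K\bu}$ has second moment at most $\inner{\bu,K\bu}$, so by Cauchy--Schwarz,
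\[
\norm{H^{1/2}\bv}_2\,\norm{K^{1/2}\bu}_2\le\left(\E_\bg\inner{\tg,H\tg}\right)^{1/2}.
\]
For an unbiased estimator, $\E[\bv\bu^\top]=\E[\Pi\bg s^\top]=\Pi$. Therefore
$\tr(K^{1/2}H^{1/2})=\E\inner{K^{1/2}\bu,H^{1/2}\bv}\le(\E\inner{\tg,H\tg})^{1/2}$, proving \eqref{eq:vt}.

The density $\cos^2(\pi x/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Its $d$-fold product allows
$K=I/\pi^2$ on the cube. On the ball, use the product in the eigenbasis of $H$, with the $k$-th coordinate scaled by
$\sqrt{\lambda_k/\tr H}$. This allows $K=H/(\pi^2\tr H)$. In each case \eqref{eq:vt} gives the stated bound with
the factor $\pi^{-2}$.

For the remaining bound, normalize $\tr H=1$ and put $t=\lambda_1^{1/3}\le1$. Let $\phi$ be the density of
$\bx\sim\mathcal N(\mathbf0,H)$ on $L$. Since $\norm{\bx}_2^2$ has mean $1$ and variance at most $2t^3$, Chebyshev's
inequality gives $\Pr(\norm{\bx}_2>1+t)\le t/2$. Let $\chi$ equal $1$ up to radius $1+t$ and decrease linearly to
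$0$ at radius $1+2t$. The density $\chi^2\phi/Z$ has $Z\ge1-t/2$. By Minkowski's inequality, its score satisfies, for all $\bv\in L$,
\[
\left(\E\inner{s,\bv}^2\right)^{1/2}\le Z^{-1/2}\left(\norm{H^{-1/2}\bv}_2+\frac2t\sqrt{\frac t2}\,\norm{\bv}_2\right)
\le Z^{-1/2}(1+2t)\norm{H^{-1/2}\bv}_2,
\]
where we used $\norm{\bv}_2\le t^{3/2}\norm{H^{-1/2}\bv}_2$. Shrinking by $1+2t$ puts the support in the unit ball
and allows $K=(1-t/2)(1+2t)^{-4}H$. By \eqref{eq:vt},
$V(H^{-1})\ge(1-t/2)(1+2t)^{-4}\ge1-9t$.\qed

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

We use Gaussian smoothing of the support function \cite{ALST}. As in random playout \cite{RSS}, the
perturbation stands in for the rounds still to come. Take $G_2=1$, and put $D'=D/\sqrt{2\pi}$ and
$\Phi_v(\btheta)=\E h(\btheta+\sqrt v\bz)$. By \eqref{eq:hess} and subadditivity of $h$, for $v\ge1$ and $x\ge0$,
\begin{equation}\label{eq:heat}
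\nabla^2\Phi_v\preceq\frac{D'}{\sqrt v}I,\qquad
\Phi_{v+x}\le\Phi_v+\omega(\sqrt{v+x}-\sqrt v)\le\Phi_v+\frac{\omega x}2.
\end{equation}
Start with $\btheta_0=\mathbf0$ and $v_0=T+T^{3/4}+1$. In round $t$, predict
$\bw_t=\nabla\Phi_{v_{t-1}}(\btheta_{t-1})\in\Wcal$ and draw a standard Gaussian $\bz_t\in\reals^d$. Query as in
Algorithm~\ref{alg:main} in the direction $\bz_t/\norm{\bz_t}_2$, and let $Y_t$ be $\norm{\bz_t}_2$ times the
difference quotient. Update
\[
\btheta_t=\btheta_{t-1}-Y_t\bz_t,\qquad v_t=\max\{v_{t-1}-Y_t^2,1\}.
\]
Let $k_t=v_t+Y_t^2-v_{t-1}\ge0$ and $K=\sum_tk_t=(\sum_tY_t^2-T-T^{3/4})_+$.

First suppose that $Y_t=\inner{\bg_t,\bz_t}$ exactly, and condition on the past and on $\bg_t$. If
$\bg_t\ne\mathbf0$, then $Y_t\bz_t=\xi^2\bg_t+Y_t\bz^\perp$, where $\xi=Y_t/\norm{\bg_t}_2$ is standard normal and $\bz^\perp$ is an
independent standard Gaussian on $\bg_t^\perp$. Given $\xi$, the second term is centered Gaussian with covariance at
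most $Y_t^2I$. By Jensen's inequality,
\[
\E[\Phi_{v_t}(\btheta_t)\mid\xi]\le\Phi_{v_{t-1}+k_t}(\btheta_{t-1}-\xi^2\bg_t).
\]
Using \eqref{eq:heat}, $\E\xi^2=1$ and $\E\xi^4=3$, we obtain
\[
\E\Phi_{v_t}(\btheta_t)\le\Phi_{v_{t-1}}(\btheta_{t-1})-\inner{\bg_t,\bw_t}
+\frac{3D'}2\cdot\frac{\E Y_t^2}{\sqrt{v_{t-1}}}+\frac\omega2\E k_t,
\]
which also holds when $\bg_t=\mathbf0$. Along every path,
\[
\sum_t\frac{Y_t^2}{\sqrt{v_{t-1}}}\le\sum_t\frac{v_{t-1}-v_t}{\sqrt{v_{t-1}}}+K\le2\sqrt{v_0}+K.
\]
We also have $\Phi_{v_0}(\mathbf0)=\omega\sqrt{v_0}$, $\Phi_{v_T}(\btheta_T)\ge\inner{\btheta_T,\bw^*}$ and
$\E\btheta_T=-\E\sum_t\bg_t$. Summing over $t$ therefore gives
\[
\E\sum_t\inner{\bg_t,\bw_t-\bw^*}\le(\omega+3D')\left(\sqrt{v_0}+\tfrac12\E K\right).
\]
The martingale $M=\sum_t(Y_t^2-\norm{\bg_t}_2^2)$ has $\E M^2\le2T$, and
$K\le(M-T^{3/4})_+\le M^2/(4T^{3/4})$. Thus $\E K\le T^{1/4}/2$. Since $\sqrt{v_0}\le\sqrt T+T^{1/4}$, the last
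factor is at most $\sqrt T+\frac54T^{1/4}$.

It remains to account for the finite difference. Both $|Y_t|$ and $|\inner{\bg_t,\bz_t}|$ are at most $\norm{\bz_t}_2$.
By \lemref{lem:diff}, the expected distance between $Y_t$ and $\inner{\bg_t,\bz_t}$ given $\bz_t$ is at most $2d\delta\norm{\bz_t}_2$. On this range,
each of $\Phi_{v_t}(\btheta_t)$, $k_t$, $Y_t\bz_t$ and $Y_t^2$ is Lipschitz in $Y_t$, with a constant polynomial in
$\norm{\bz_t}_2$ and uniform in $(\btheta_{t-1},v_{t-1})$. Also, $K$ is $1$-Lipschitz in each $Y_t^2$. Comparing with the exact
derivative in each of the estimates above thus adds $O(T\delta)$ in total, uniformly over adversaries. For small $\delta$,
this and the term $2T\delta$ from \lemref{lem:diff} fit within the unused $\frac34(\omega+3D')T^{1/4}$.\qed

\end{document}
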